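\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}_0}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bp}{\boldsymbol{\psi}}
\newcommand{\av}[1]{\langle #1\rangle_i}
\DeclareMathOperator{\osc}{osc}

\title{\bf A Short Proof of the Asymptotic Theory for Marginal Regression with Clustered Competing Risks and Missing Cause of Failure}
\author{Claude}
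\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multicenter studies with competing risks, outcomes may be dependent within centers, related to center size, and only partly classified by cause. Zhou, Bakoyannis, Zhang and Yiannoutsos proposed a weighted partial pseudolikelihood method for such data. They showed that the estimators of the regression coefficients, cumulative hazards and cumulative incidence functions are strongly consistent and asymptotically linear, and that Gaussian multipliers reproduce the limiting processes. Their proof decomposes each estimator and each estimated influence function separately. We give a short, self-contained proof of all four of their theorems. It rests on one elementary inequality, which bounds a Gaussian sum of functions through the products of their supremum and variation norms. The inequality justifies computing influence functions by the ordinary rules of differentiation, and it reduces the validity of the multiplier method to uniform consistency. No martingales, covering numbers or Donsker preservation theorems are needed, and cluster size may be unbounded.
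\end{abstract}

\noindent{\it Keywords:} Bounded variation; Clustered data; Competing risks; Influence function; Multiplier bootstrap.

\section{Introduction}

Patients treated at the same clinic tend to have dependent outcomes, and these outcomes may be related to the size of the clinic. Marginal hazard models accommodate the dependence without specifying it \citep{SL98}, and weighting by the inverse of cluster size corrects for informative size \citep{Cong07}. With competing risks there is often a third complication, namely that the cause of some failures is not recorded. For independent subjects, \citet{BZY20} replaced each missing cause indicator in the partial likelihood by a fitted probability. \citet{Zhou21} combined these devices into a method for clustered data and applied it to an HIV cohort in East Africa.

The present work concerns the main theoretical result of \citet{Zhou21}, which they state as four theorems. It gives strong consistency, explicit influence functions, weak convergence, and the validity of the multiplier processes used for simultaneous confidence bands. The last assertion takes the most effort, because the multipliers are attached to \emph{estimated} influence functions. The original proof handles it through twelve remainder terms. The proof as a whole also uses two covering number calculations, the conditional multiplier central limit theorem, and lemmas or arguments from \citet{SL98}, \citet{Kosorok08} and \citet{Bakoyannis21}.

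Results of this type are usually reached in one of two ways. The first is martingale theory \citep{AG82}, which \citet{Dietrich23} developed into a general treatment of the wild bootstrap for independent counting processes. It does not apply directly here, since marginal residuals need not be martingales for the history of the whole cluster. The second is empirical process theory, often through monotone processes \citep{Lin00} or the differentiability of the map $(a,b)\mapsto\int a\,db$ \citep{Gill89,DN99}. Both \citet{BZY20} and \citet{Zhou21} use empirical processes, and a recent extension to nonignorable missingness refers back to the latter paper for the clustered case \citep{Bakoyannis25}. We know of no other proof of the four theorems.

We derive them from a single inequality. For nonrandom functions $f_i$ and independent standard normal variables $\xi_i$,
\begin{equation}\label{key}
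E\Big\|\sum_{i=1}^n\xi_if_i\Big\|_\infty\le 15\Big(\sum_{i=1}^n\|f_i\|_\infty\|f_i\|_v\Big)^{1/2},
\end{equation}
where $\|\cdot\|_v$ is the total variation norm. The product on the right suits the problem. The error in an estimated influence function is not small in variation, because a step function is estimating a continuous cumulative hazard. It is, however, uniformly small and of bounded variation, and by \eqref{key} that is enough. One application thus replaces all twelve remainder terms. The same inequality shows that asymptotic linearity is preserved by Stieltjes integration, after which the influence functions are found by differentiation.

The ingredients are classical, and our contribution is the reduction of the theorems to them. Inequality \eqref{key} is proved by Kolmogorov's dyadic argument and could also be deduced from the entropy bound of \citet{Dudley67}. Interpolation between supremum and variation norms is familiar from the theory of $p$-variation \citep{DN99}. Our partition of the time axis follows the treatment of monotone processes in \citet{VW96}, and the random splitting of a double sum is the usual decoupling device \citep[Section 6.1]{Vershynin18}. Rules for composing influence functions appear in \citet{Gill89} and \citet{Deville99}. The use of concavity to locate the Cox estimator is due to \citet{AG82}; see also \citet{HP93}.

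\section{Methodology}

\subsection{Notation and Assumptions}\label{ss:notation}

The data consist of $n$ independent and identically distributed clusters of random sizes $M_i\ge1$, followed over a finite interval $[0,\tau]$. Subject $j$ of cluster $i$ has a failure time $T_{ij}>0$, a cause $C_{ij}\in\{1,\dots,k\}$, a censoring time $U_{ij}$, covariates $\bZ_{ij}$ and auxiliary variables $\bA_{ij}$. Put $X_{ij}=T_{ij}\wedge U_{ij}$, $\Delta_{ij}=I(T_{ij}\le U_{ij})$, $\Delta_{ijl}=\Delta_{ij}I(C_{ij}=l)$, $\bW_{ij}=(X_{ij},\bZ_{ij},\bA_{ij})$, $N_{ij}(t)=\Delta_{ij}I(X_{ij}\le t)$ and $Y_{ij}(t)=I(X_{ij}\ge t)$. Let $R_{ij}=0$ if the subject failed from an unrecorded cause, and $R_{ij}=1$ otherwise. Dependence within a cluster, and between a cluster's size and its outcomes, is unrestricted.

For a subject-level quantity $h$, write
\[
\av{h}=\frac1{M_i}\sum_{j=1}^{M_i}h_{ij},\qquad \Pn h=\frac1n\sum_{i=1}^n\av{h},\qquad Ph=E\langle h\rangle_1 .
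\]
Thus $P$ is the law of a randomly chosen member of a random cluster, and marginal statements refer to this law. The model has three parts. The pair $(T,C)$ is independent of $U$ given $\bZ$. The hazard of cause $l$ given $\bZ$ is $\lambda_{0,l}(t)\exp(\bb_{0,l}^T\bZ)$, with cumulative baseline hazard $\Lambda_{0,l}$. Causes are missing at random, with
\[
P(C=l\mid R,\Delta=1,\bW)=\pi_l(\bW,\bg_0)
\]
for a parametric family of probabilities $\pi_l$. For a fixed covariate value $\bz$, let $\Lambda_{0,l}(t;\bz)=\Lambda_{0,l}(t)\exp(\bb_{0,l}^T\bz)$. The cumulative incidence function of cause $l$ is
\begin{equation}\label{cif}
F_{0,l}(t;\bz)=\int_0^t\cS(u;\bz)\,d\Lambda_{0,l}(u;\bz),\qquad
\cS(u;\bz)=\exp\Big\{-\sum_{m=1}^k\Lambda_{0,m}(u-;\bz)\Big\}.
\end{equation}

\subsection{Estimation Approach}

The method of \citet{Zhou21} starts from an estimate $\hat\bg_n$ based on the failures of known cause. Define
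\begin{gather*}
\tilde N_l(t;\bg)=\{R\Delta_l+(1-R)\pi_l(\bW,\bg)\}N(t),\qquad
\hat\nu^{(r)}_l(t)=\Pn\bZ^{\otimes r}\tilde N_l(t;\hat\bg_n),\\
S_n^{(r)}(t,\bb)=\Pn\bZ^{\otimes r}Y(t)e^{\bb^T\bZ},\qquad \bE_n=S_n^{(1)}/S_n^{(0)},
\end{gather*}
where $\bZ^{\otimes r}$ is $1$, $\bZ$ or $\bZ\bZ^T$ for $r=0,1,2$. The estimator $\hat\bb_{n,l}$ is the root of the pseudoscore
\begin{equation}\label{score}
\bG_{n,l}(\bb)=\hat\nu_l^{(1)}(\tau)-\int_0^\tau\bE_n(t,\bb)\,d\hat\nu_l^{(0)}(t),
\end{equation}
and the cumulative baseline hazard is estimated by
\begin{equation}\label{breslow}
\hat\Lambda_{n,l}(t)=\int_0^t\frac{d\hat\nu^{(0)}_l(u)}{S_n^{(0)}(u,\hat\bb_{n,l})}.
\end{equation}
Substitution gives $\hat\Lambda_{n,l}(t;\bz)$ and, through \eqref{cif}, $\hat\cS_n(t;\bz)$ and $\hat F_{n,l}(t;\bz)$.

\subsection{Asymptotic Properties}\label{ss:asymp}

We state the theorems here, numbered as in \citet{Zhou21}, and prove them in Appendix~\ref{app}. Let $s^{(r)}(t,\bb)=P\bZ^{\otimes r}Y(t)e^{\bb^T\bZ}$ and $\bE=s^{(1)}/s^{(0)}$, and define
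\begin{align*}
\bH_l(\bb)&=\int_0^\tau\Big\{\frac{s^{(2)}(t,\bb)}{s^{(0)}(t,\bb)}-\bE(t,\bb)^{\otimes2}\Big\}\,dP\tilde N_l(t;\bg_0),\\
\tilde M_l(t)&=\tilde N_l(t;\bg_0)-\int_0^tY(u)e^{\bb_{0,l}^T\bZ}\,d\Lambda_{0,l}(u).
\end{align*}
Their regularity conditions are as follows, for $l=1,\dots,k$.
\begin{enumerate}
\item[C1.] $\Lambda_{0,l}$ is continuous and finite on $[0,\tau]$, and $P(X\ge\tau\mid\bZ,M)>0$ almost surely.
\item[C2.] $\bb_{0,l}$ is an interior point of a bounded convex set $\mathcal B_l$.
\item[C3.] The model $\pi_l$ has a continuously differentiable inverse link and a bounded parameter space.
\item[C4.] The estimating function for $\bg$ is Lipschitz in $\bg$. Moreover $\hat\bg_n\to\bg_0$ almost surely and $\hat\bg_n-\bg_0=\Pn\bo+o_p(n^{-1/2})$, where $P\bo=0$ and $P\|\bo\|^2<\infty$.
\item[C5.] $\bZ$, $\bA$ and $M$ are bounded.
\item[C6.] $\bH_l(\bb)$ is positive definite for $\bb\in\mathcal B_l$.
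\item[C7.] Given its size, the members of a cluster are identically distributed.
\end{enumerate}

Three comments explain how these conditions are read. First, we use C3, together with C5, only as follows: on $\{X\le\tau\}$ and for $\bg$ in a ball about $\bg_0$, the function $\pi_l(\bW,\bg)$ has a gradient $\dot\pi_l$ that is continuous in $\bg$ and bounded by a constant.

Second, a hat on an influence function denotes its plug-in version, in which $P$, $\bb_{0,l}$, $\bg_0$, $\Lambda_{0,l}$ and $\bo$ become $\Pn$, $\hat\bb_{n,l}$, $\hat\bg_n$, $\hat\Lambda_{n,l}$ and $\hat\bo$. \citet{Zhou21} do not display $\hat\bo$. If $u(\bg)$ is the estimating function in C4, then $\bo=\mathcal I^{-1}u(\bg_0)$ for a nonsingular matrix $\mathcal I$, and the plug-in version is $\hat\bo=\hat{\mathcal I}^{-1}u(\hat\bg_n)$ with $\hat{\mathcal I}$ consistent. The Lipschitz condition gives $\|\hat\bo-\bo\|\le o_p(1)(1+\|\bo\|)$ uniformly over subjects, whence
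\begin{equation}\label{omega}
\Pn\|\hat\bo-\bo\|^2=o_p(1).
\end{equation}
We allow any $\hat\bo$ satisfying \eqref{omega}, which is an explicit part of C4 in \citet{BZY20}.

Third, \citet{Zhou21} express C7 through conditional means and use it to pass between the law of one subject and $P$. We have stated the model under $P$ from the outset. It enters the proofs only through the equations
\begin{equation}\label{pop}
P\tilde M_l(t)=0\quad(0\le t\le\tau),\qquad P\bZ\tilde M_l(\tau)=0,
\end{equation}
which are verified in Appendix~\ref{app12}. Nothing is lost in this way. The estimators solve the sample versions of \eqref{pop} exactly, so by the law of large numbers \eqref{pop} holds under any reading of the model for which the following theorem is true.

\begin{thm}\label{thm1}
Suppose that the model of Section~\ref{ss:notation} and C1--C7 hold. Then, almost surely, each $\bG_{n,l}$ has a unique root for all large $n$, and
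\[
\sum_{l=1}^k\big\{\|\hat\bb_{n,l}-\bb_{0,l}\|+\|\hat\Lambda_{n,l}-\Lambda_{0,l}\|_\infty+\|\hat F_{n,l}(\cdot;\bz)-F_{0,l}(\cdot;\bz)\|_\infty\big\}\to0 ,
\]
where $\|\cdot\|_\infty$ is the supremum norm on $[0,\tau]$.
\end{thm}

The influence function of $\hat\bb_{n,l}$ involves the quantities
\begin{align*}
\bp_l&=\bH_l^{-1}(\bb_{0,l})\int_0^\tau\{\bZ-\bE(t,\bb_{0,l})\}\,d\tilde M_l(t),\\
\bR_l&=\bH_l^{-1}(\bb_{0,l})\,P\Big[(1-R)\int_0^\tau\{\bZ-\bE(t,\bb_{0,l})\}\,dN(t)\,\dot\pi_l(\bW,\bg_0)^T\Big].
\end{align*}

\begin{thm}\label{thm2}
Under the conditions of Theorem~\ref{thm1}, for each $l$,
\[
\sqrt n(\hat\bb_{n,l}-\bb_{0,l})=\frac1{\sqrt n}\sum_{i=1}^n\av{\bp_l+\bR_l\bo}+o_p(1).
\]
\end{thm}

The limit is therefore normal with mean zero and covariance $E\langle\bp_l+\bR_l\bo\rangle_1^{\otimes2}$. For the functional parameters, define
\begin{align*}
\bR_l^*(t)&=P\Big[(1-R)\,\dot\pi_l(\bW,\bg_0)^T\int_0^t\frac{dN(u)}{s^{(0)}(u,\bb_{0,l})}\Big],\\
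\phi_l(t)&=\int_0^t\frac{d\tilde M_l(u)}{s^{(0)}(u,\bb_{0,l})}-(\bp_l+\bR_l\bo)^T\int_0^t\bE(u,\bb_{0,l})\,d\Lambda_{0,l}(u),\\
\phi_l^\Lambda(t;\bz)&=\{\bz^T(\bp_l+\bR_l\bo)\Lambda_{0,l}(t)+\phi_l(t)+\bR_l^*(t)\bo\}\exp(\bb_{0,l}^T\bz),\\
\phi_l^F(t;\bz)&=\int_0^t\cS(u;\bz)\,d\phi_l^\Lambda(u;\bz)-\int_0^t\cS(u;\bz)\sum_{m=1}^k\phi_m^\Lambda(u-;\bz)\,d\Lambda_{0,l}(u;\bz).
\end{align*}
Let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables, independent of the data, and let $E_\xi$ denote expectation over them alone. As usual, $W_n$ \emph{converges weakly to $\GG$ given the data} if
\[
d(W_n,\GG)=\sup_h|E_\xi h(W_n)-Eh(\GG)|\to0
\]
in outer probability, where $h$ ranges over the functionals that are bounded by one and $1$-Lipschitz for $\|\cdot\|_\infty$.

\begin{thm}\label{thm3}
Under the conditions of Theorem~\ref{thm1}, for each $l$ and uniformly in $t\in[0,\tau]$,
\[
\sqrt n\{\hat\Lambda_{n,l}(t)-\Lambda_{0,l}(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\av{\phi_l(t)+\bR_l^*(t)\bo}+o_p(1).
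\]
The influence functions form a Donsker class, so the left side converges weakly to a tight centered Gaussian process. Given the data, $n^{-1/2}\sum_i\xi_i\av{\hat\phi_l+\hat\bR_l^*\hat\bo}$ converges weakly to the same process.
\end{thm}

\begin{thm}\label{thm4}
Under the conditions of Theorem~\ref{thm1}, for each $l$ and uniformly in $t\in[0,\tau]$,
\[
\sqrt n\{\hat F_{n,l}(t;\bz)-F_{0,l}(t;\bz)\}=\frac1{\sqrt n}\sum_{i=1}^n\av{\phi_l^F(t;\bz)}+o_p(1).
\]
The influence functions form a Donsker class, so the left side converges weakly to a tight centered Gaussian process. Given the data, $n^{-1/2}\sum_i\xi_i\av{\hat\phi_l^F(\cdot;\bz)}$ converges weakly to the same process.
\end{thm}

The plug-in estimators of the limiting covariances in Theorems~\ref{thm2}--\ref{thm4} are consistent, as shown in Appendix~\ref{appse}.

\section{Discussion}

We have obtained the asymptotic theory of \citet{Zhou21} from one maximal inequality and three rules of differentiation. Apart from the check of \eqref{pop}, the only argument specific to the Cox model is the concavity step that locates $\hat\bb_{n,l}$. The cumulative incidence function needs no error analysis of its own, and the two multiplier statements share one proof.

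The argument also shows which assumptions matter. Averaging within a cluster does not increase any of the norms involved, so the bound on $M$ in C5 can be dropped. Condition C2 is not used, and C6 is needed only at $\bb_{0,l}$. If the hazard model or $\pi_l$ is misspecified, the theorems remain true under the other conditions, with $\bg_0$ the limit of $\hat\bg_n$ and with the targets defined by \eqref{pop} and \eqref{cif}. These targets then need not equal the true hazards and incidence functions.

\appendix
\section{Asymptotic Theory Proofs}\label{app}

For an interval $J$, let $\osc_Jf=\sup_{s,t\in J}|f(t)-f(s)|$ and let $V_Jf$ be the total variation of $f$ on $J$. Put $\|f\|_v=|f(0)|+V_{[0,\tau]}f\ge\|f\|_\infty$. A \emph{process} is a random function on $[0,\tau]$ whose paths have bounded variation and are all left-continuous or all right-continuous. Its suprema and variations are then measurable. Vectors and matrices are treated componentwise, and Euclidean quantities are regarded as constant processes. We write $\int a\,db$ for the function $t\mapsto\int_{(0,t]}a\,db$. Integrands will always be left-continuous, and integrators right-continuous and zero at $0$. We have
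\begin{equation}\label{bv}
\|ab\|_v\le2\|a\|_v\|b\|_v,\qquad
\Big\|\int a\,db\Big\|_v\le\|a\|_\infty\|b\|_v,\qquad
\Big\|\int a\,db\Big\|_\infty\le2\|a\|_v\|b\|_\infty,
\end{equation}
the last by integration by parts. The letter $K$ denotes a constant that does not depend on $n$.

Besides the classical limit theorems for random vectors, we use two textbook facts.
\begin{itemize}
\item \emph{Symmetrization.} Independent centered random functions satisfy $E\|\sum f_i\|_\infty\le3E\|\sum\xi_if_i\|_\infty$. This holds with constant $2$ for random signs \citep[Lemma 2.3.1]{VW96}, and Jensen's inequality replaces the signs by $\xi_i/E|\xi_i|$.
\item \emph{Finite approximation.} Given a finite partition of $[0,\tau]$ and a point $t_J$ in each cell $J$, let $\Pi x(t)=x(t_J)$ for $t\in J$. Suppose that the finite-dimensional distributions of $W_n$ converge and that $\limsup_nE\|W_n-\Pi W_n\|_\infty$ can be made arbitrarily small by the choice of $\Pi$. Then $W_n$ converges weakly for $\|\cdot\|_\infty$ to a tight limit \citep[Theorem 18.14]{vdV98}.
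\end{itemize}

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem1}
For nonrandom functions $f_1,\dots,f_n$ of bounded variation on an interval $J$,
\[
\Big\{E\Big(\osc_J\sum_i\xi_if_i\Big)^4\Big\}^{1/4}\le14\Big(\sum_i\osc_Jf_i\cdot V_Jf_i\Big)^{1/2}.
\]
Moreover, \eqref{key} holds.
\end{lem}

\begin{proof}
By monotone convergence it suffices to consider finitely many time points. Linear interpolation between them increases neither oscillations nor variations, so we may take $J=[0,1]$ and the $f_i$ continuous. Put $c(t)=\sum_i\osc_Jf_i\cdot V_{[0,t]}f_i$ and $\sigma^2=c(1)$, which we may assume positive. The function $c$ is continuous and nondecreasing, and
\[
\sum_i\{f_i(t)-f_i(s)\}^2\le|c(t)-c(s)|.
\]
Hence $\sum_i\xi_if_i(t)=B\{c(t)/\sigma^2\}$ for a continuous centered Gaussian process $B$ on $[0,1]$ with $E\{B(u)-B(u')\}^2\le\sigma^2|u-u'|$. Let $D_r$ be the largest absolute increment of $B$ over the $2^r$ dyadic intervals of length $2^{-r}$. Then $ED_r^4\le2^r\cdot3\sigma^44^{-r}$. Binary expansion of $u$ gives $|B(u)-B(0)|\le\sum_{r\ge1}D_r$, so by Minkowski's inequality
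\[
\Big\{E\sup_u|B(u)-B(0)|^4\Big\}^{1/4}\le3^{1/4}\sigma\sum_{r\ge1}2^{-r/4}\le7\sigma .
\]
Doubling gives the first claim. For \eqref{key}, use $\osc_Jf_i\le2\|f_i\|_\infty$, add $E|\sum\xi_if_i(0)|\le(\sum\|f_i\|_\infty^2)^{1/2}$, and note that $7\sqrt2+1<15$.
\end{proof}

Parts (a) and (b) of the next lemma are standard. We include their proofs because they follow quickly from Lemma~\ref{lem1}.

\begin{lem}\label{lem2}
Let $(f_i,g_i)$ be i.i.d.\ pairs of centered processes with $E\|f_1\|_v^2+E\|g_1\|_v^2<\infty$, and let $\bar f,\bar g$ be their averages over $i\le n$.
\begin{enumerate}
\item[(a)] $E\|\sum_{i\le n}f_i\|_\infty\le45(nE\|f_1\|_v^2)^{1/2}$, and $\|\bar f\|_\infty\to0$ almost surely.
\item[(b)] $\sqrt n\bar f$ converges weakly to a tight centered Gaussian process $\GG$; that is, $\{f_1(t):t\in[0,\tau]\}$ is Donsker. Given the data, $B_n=n^{-1/2}\sum_i\xi_if_i$ converges weakly to $\GG$.
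\item[(c)] $E\|\int\bar f\,d\bar g\|_\infty=O(1/n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The moment bound follows from symmetrization and \eqref{key}. Let $\mu(J)=E\{(1+\|f_1\|_v)V_Jf_1\}$, and let $\mu_n(J)$ be the corresponding sample average. Given $\epsilon>0$, partition $[0,\tau]$ according to the integer part of the nondecreasing function $t\mapsto\mu([0,t])/\epsilon$. The cells are finitely many intervals, possibly single points, and each has $\mu(J)\le\epsilon$. Now $\|\bar f\|_\infty\le\|\Pi\bar f\|_\infty+\max_J\mu_n(J)$, and the right side has an almost sure limit of at most $\epsilon$.

(b) Use the same partition. Bounding a maximum of fourth powers by their sum, Lemma~\ref{lem1} gives
\[
E_\xi\|B_n-\Pi B_n\|_\infty\le14\Big\{\sum_J\mu_n(J)^2\Big\}^{1/4}\longrightarrow14\Big\{\sum_J\mu(J)^2\Big\}^{1/4}\le14\{\epsilon\,\mu([0,\tau])\}^{1/4}.
\]
The convergence is almost sure. It also holds in mean, since $\{\sum_J\mu_n(J)^2\}^{1/4}\le\mu_n([0,\tau])^{1/2}$ is bounded in $L_2$. By symmetrization, $\limsup_nE\|\sqrt n(\bar f-\Pi\bar f)\|_\infty\le K\epsilon^{1/4}$, with $K$ free of $\epsilon$. Finite approximation and the central limit theorem give the first claim, and passing to the limit gives $E\|\GG-\Pi\GG\|_\infty\le K\epsilon^{1/4}$. Finally,
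\[
d(B_n,\GG)\le E_\xi\|B_n-\Pi B_n\|_\infty+d(\Pi B_n,\Pi\GG)+E\|\GG-\Pi\GG\|_\infty .
\]
The middle term compares two centered normal laws of fixed dimension, and it tends to zero almost surely because the sample covariance matrix converges. Let $\epsilon\to0$.

(c) We have $n^2\int\bar f\,d\bar g=\sum_{i,j}\int f_i\,dg_j$. By \eqref{bv}, the terms with $i=j$ contribute $O(n)$ in expected norm. A pair $i\ne j$ satisfies $i\in I$, $j\notin I$ for one quarter of the subsets $I$ of $\{1,\dots,n\}$. The remaining terms therefore add up to four times the average over $I$ of
\[
\sum_{j\notin I}\int f_I\,dg_j,\qquad f_I=\sum_{i\in I}f_i .
\]
Given $f_I$, the summands are i.i.d.\ and centered, with variation norms at most $\|f_I\|_\infty\|g_j\|_v$. Two applications of (a) bound the expected supremum norm of this sum by $K\sqrt n\,E\|f_I\|_\infty=O(n)$.
\end{proof}

Call an estimator $\hat a$ \emph{linearizable}, with nonrandom limit $a$ and influence functions $\partial_i\hat a$, if
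\begin{enumerate}
\item[L1.] almost surely, $\|\hat a-a\|_\infty\to0$ and $\limsup_n\|\hat a\|_v<\infty$;
\item[L2.] $\|\hat a-a-n^{-1}\sum_i\partial_i\hat a\|_\infty=o_p(n^{-1/2})$, where the process $\partial_i\hat a$ is a fixed function of the $i$th cluster, is centered, and has $E\|\partial_i\hat a\|_v^2<\infty$.
\end{enumerate}
It is enough that $\hat a$ be defined for all large $n$, almost surely. Note that $\|a\|_v<\infty$ by L1, and $\|\hat a-a\|_\infty=O_p(n^{-1/2})$ by L2 and Lemma~\ref{lem2}(a). Condition C4 says that $\hat\bg_n$ is linearizable with $\partial_i\hat\bg_n=\av{\bo}$. Linear combinations, left limits and evaluation at $\tau$ clearly preserve the property. So do the three operations below.

\begin{lem}\label{lem3}
\begin{enumerate}
\item[(a)] Let $\hat\theta$ be a linearizable vector with limit $\theta_0$. Let each subject carry a process $a$ and a function $b(\theta)$ that is continuously differentiable on a fixed ball about $\theta_0$, with $\|a\|_v$, $|b|$ and $\|\dot b\|$ bounded by a constant. Then $\Pn ab(\hat\theta)$ is linearizable with limit $Pab(\theta_0)$, and
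\[
\partial_i\Pn ab(\hat\theta)=\av{ab(\theta_0)}-Pab(\theta_0)+P\{a\dot b(\theta_0)^T\}\,\partial_i\hat\theta .
\]
\item[(b)] If $\hat a$ is linearizable and $g$ is twice continuously differentiable near the closure of the range of $a$, then $g(\hat a)$ is linearizable with limit $g(a)$, and $\partial_ig(\hat a)=\dot g(a)\,\partial_i\hat a$.
\item[(c)] If $\hat a$ and $\hat b$ are linearizable, then so is $\int\hat a\,d\hat b$, with limit $\int a\,db$, and
\[
\partial_i\int\hat a\,d\hat b=\int(\partial_i\hat a)\,db+\int a\,d(\partial_i\hat b).
\]
\end{enumerate}
\end{lem}

\begin{proof}
In each case the proposed influence function is centered, and it has square integrable variation norm by \eqref{bv}.

(a) The variation norms are bounded, and the case $\hat\theta=\theta_0$ follows from Lemma~\ref{lem2}(a). For $\|\theta-\theta_0\|\le\delta$,
\begin{equation}\label{deriv}
\|\Pn a\dot b(\theta)-Pa\dot b(\theta_0)\|_\infty\le\|(\Pn-P)a\dot b(\theta_0)\|_\infty+K\,\Pn\sup_{\|\theta'-\theta_0\|\le\delta}\|\dot b(\theta')-\dot b(\theta_0)\| .
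\end{equation}
Almost surely the first term on the right tends to zero, by Lemma~\ref{lem2}(a). The second tends to a limit that vanishes as $\delta\to0$, by dominated convergence. The mean value theorem now gives, almost surely and uniformly in $t$,
\[
\Pn ab(\hat\theta)=\Pn ab(\theta_0)+P\{a\dot b(\theta_0)^T\}(\hat\theta-\theta_0)+o(\|\hat\theta-\theta_0\|).
\]

(b) Property L1 holds because $g$ is Lipschitz on a compact neighborhood of the range of $a$. Property L2 holds because the Taylor remainder is $O(\|\hat a-a\|_\infty^2)=O_p(1/n)$.

(c) Property L1 follows from \eqref{bv}, which gives
\begin{equation}\label{lip}
\Big\|\int\hat a\,d\hat b-\int a\,db\Big\|_\infty\le\|\hat a-a\|_\infty\|\hat b\|_v+2\|a\|_v\|\hat b-b\|_\infty .
\end{equation}
For L2, write $\hat a=a+\bar f+\rho$ and $\hat b=b+\bar g+\rho'$, where $\bar f$ and $\bar g$ are the averaged influence functions. Then
\[
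\int\hat a\,d\hat b-\int a\,db-\int\bar f\,db-\int a\,d\bar g=\int\rho\,d\hat b+\int(a+\bar f)\,d\rho'+\int\bar f\,d\bar g .
\]
Since $\|\hat b\|_v$ and $\|a+\bar f\|_v$ are $O_p(1)$, the first two terms on the right are uniformly $o_p(n^{-1/2})$ by \eqref{bv}. The third is uniformly $O_p(1/n)$ by Lemma~\ref{lem2}(c).
\end{proof}

\subsection{Proof of Theorems 1 and 2}\label{app12}

Fix $l$, and drop the indices $l$ and $n$ where no confusion can arise. Unless another argument is shown, $s^{(r)}$, $\bE$ and $\bH$ are evaluated at $\bb_0$, and $\tilde N$ and $\dot\pi$ at $\bg_0$. By C1 and C5, $s^{(0)}$ is bounded away from zero on $[0,\tau]$. For $r=0,1$, put $\nu^{(r)}=P\bZ^{\otimes r}\tilde N$ and $\kappa^{(r)}=P\{\bZ^{\otimes r}(1-R)N\dot\pi^T\}$, so that
\begin{equation}\label{R}
\bR_l=\bH^{-1}\Big\{\kappa^{(1)}(\tau)-\int_0^\tau\bE\,d\kappa^{(0)}\Big\},\qquad \bR_l^*=\int\frac{d\kappa^{(0)}}{s^{(0)}}.
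\end{equation}

\emph{The population equations.} Missingness at random, followed by independent censoring and the hazard model, gives
\[
P\{\tilde N(t)\mid\bZ\}=P\{\Delta_lN(t)\mid\bZ\}=\int_0^tP(U\ge u\mid\bZ)P(T\ge u\mid\bZ)e^{\bb_0^T\bZ}\,d\Lambda_0(u).
\]
The product of the two probabilities is $P\{Y(u)\mid\bZ\}$, so $P\{\tilde M(t)\mid\bZ\}=0$. This proves \eqref{pop}, which can be rewritten as
\begin{equation}\label{pop2}
d\nu^{(0)}=s^{(0)}d\Lambda_0,\qquad \nu^{(1)}(\tau)=\int_0^\tau\bE\,d\nu^{(0)} .
\end{equation}

\emph{The score.} Apply Lemma~\ref{lem3}(a) with $a=\bZ^{\otimes r}N$ and $b(\bg)=\tilde N(\tau;\bg)$, and again with $a=\bZ^{\otimes r}Y$, $b(\bb)=e^{\bb^T\bZ}$ and $\hat\theta=\bb_0$. Together with Lemma~\ref{lem3}(b), this shows that $\hat\nu^{(r)}$, $S_n^{(r)}(\cdot,\bb_0)$ and $\bE_n(\cdot,\bb_0)$ are linearizable, with
\[
\partial_i\hat\nu^{(r)}=\av{\bZ^{\otimes r}\tilde N}-\nu^{(r)}+\kappa^{(r)}\av{\bo},\qquad
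\partial_i\bE_n(\cdot,\bb_0)=\av{(\bZ-\bE)Ye^{\bb_0^T\bZ}}/s^{(0)} .
\]
By \eqref{score} and Lemma~\ref{lem3}(c), $\bG_n(\bb_0)$ is linearizable. By \eqref{R} and \eqref{pop2}, its limit is zero and
\begin{align}
\partial_i\bG_n(\bb_0)&=\partial_i\hat\nu^{(1)}(\tau)-\int_0^\tau\bE\,d(\partial_i\hat\nu^{(0)})-\int_0^\tau\partial_i\bE_n(\cdot,\bb_0)\,s^{(0)}d\Lambda_0\notag\\
&=\Big\langle\int_0^\tau(\bZ-\bE)\,d\tilde M\Big\rangle_i+\bH\bR_l\av{\bo}=\bH\av{\bp_l+\bR_l\bo}.\label{dG}
\end{align}

\emph{The root.} Almost surely, some subject is at risk at $\tau$ for all large $n$. Then $\bG_n$ is the gradient of $Q_n(\bb)=\bb^T\hat\nu^{(1)}(\tau)-\int_0^\tau\log S_n^{(0)}(\cdot,\bb)\,d\hat\nu^{(0)}$, whose negative Hessian is
\[
\bH_n(\bb)=\int_0^\tau\big\{S_n^{(2)}/S_n^{(0)}-\bE_n^{\otimes2}\big\}(t,\bb)\,d\hat\nu^{(0)}(t).
\]
The integrand is a weighted covariance matrix of the bounded vectors $\bZ_{ij}$, and its derivatives in $\bb$ are third central moments. The integrator is a positive measure of mass at most one. Hence $Q_n$ is concave, and $\bH_n$ is Lipschitz with a nonrandom constant free of $n$. Also $\bH_n(\bb_0)\to\bH$ almost surely, by Lemma~\ref{lem3}. By C6 there are thus $c,\delta>0$ such that, almost surely for all large $n$, the eigenvalues of $\bH_n$ are at least $c$ on the ball $\|\bb-\bb_0\|\le\delta$. Since $\bG_n(\bb_0)\to0$, eventually
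\[
u^T\bG_n(\bb_0+\delta u)\le\|\bG_n(\bb_0)\|-c\delta<0\qquad\text{for all unit vectors }u .
\]
The maximizer $\hat\bb$ of $Q_n$ over the ball is then interior, and so is a root of $\bG_n$. It is the only root, because $Q_n$ is concave everywhere and strictly concave on the ball. Furthermore,
\[
\bG_n(\bb_0)=\bar\bH_n(\hat\bb-\bb_0),\qquad\bar\bH_n=\int_0^1\bH_n\{\bb_0+x(\hat\bb-\bb_0)\}\,dx .
\]
It follows that $\|\hat\bb-\bb_0\|\le\|\bG_n(\bb_0)\|/c\to0$ and $\bar\bH_n\to\bH$ almost surely. By \eqref{dG}, $\hat\bb$ is linearizable with $\partial_i\hat\bb=\av{\bp_l+\bR_l\bo}$. This proves Theorem~\ref{thm2}.

Lemma~\ref{lem3}(a) now shows that $S_n^{(r)}(\cdot,\hat\bb)$ is linearizable. By parts (b) and (c), so are $\hat\Lambda_{n,l}$, $\hat\Lambda_{n,l}(\cdot;\bz)$, $\hat\cS_n(\cdot;\bz)$ and $\hat F_{n,l}(\cdot;\bz)$ in turn. The limit of the first is $\int d\nu^{(0)}/s^{(0)}=\Lambda_{0,l}$ by \eqref{pop2}, so the limit of the last is $F_{0,l}(\cdot;\bz)$. Property L1 gives Theorem~\ref{thm1}.\qed

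\subsection{Proof of Theorems 3 and 4}

\emph{The expansions.} The estimators are already known to be linearizable, and it remains to differentiate. By Lemma~\ref{lem3}(a),
\[
\partial_iS_n^{(0)}(\cdot,\hat\bb)=\av{Ye^{\bb_0^T\bZ}}-s^{(0)}+s^{(0)}\bE^T\partial_i\hat\bb .
\]
Applying parts (b) and (c) to \eqref{breslow}, and using \eqref{R} and \eqref{pop2}, we obtain
\begin{align*}
\partial_i\hat\Lambda_{n,l}&=\int\frac{d(\partial_i\hat\nu^{(0)})-\partial_iS_n^{(0)}(\cdot,\hat\bb)\,d\Lambda_0}{s^{(0)}}\\
&=\int\frac{d\av{\tilde M}}{s^{(0)}}+\bR_l^*\av{\bo}-(\partial_i\hat\bb)^T\int\bE\,d\Lambda_0=\av{\phi_l+\bR_l^*\bo}.
\end{align*}
Part (b) then gives
\[
\partial_i\hat\Lambda_{n,l}(t;\bz)=\av{\phi_l^\Lambda(t;\bz)},\qquad
\partial_i\hat\cS_n(t;\bz)=-\cS(t;\bz)\sum_{m=1}^k\av{\phi_m^\Lambda(t-;\bz)},
\]
and part (c) gives $\partial_i\hat F_{n,l}(t;\bz)=\av{\phi_l^F(t;\bz)}$. Property L2 is the expansion asserted in each theorem. Lemma~\ref{lem2}(b) supplies the Donsker property and the Gaussian limit $\GG$.

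\emph{The multiplier processes.} Let $f_i$ be either $\av{\phi_l+\bR_l^*\bo}$ or $\av{\phi_l^F(\cdot;\bz)}$, and let $\hat f_i$ be its plug-in version. By the definitions and \eqref{R}, $f_i=\av{a}+b\av{\bo}$, where $a$ and $b$ are formed by a fixed number of sums, products, integrals and left limits from the following quantities, taken for each cause:
\[
\Lambda_0,\ \ 1/s^{(0)},\ \ \bE,\ \ \bH^{-1},\ \ e^{\bb_0^T\bz},\ \ \cS(\cdot;\bz);\qquad
\kappa^{(0)},\ \ \kappa^{(1)};\qquad
\bZ,\ \ Ye^{\bb_0^T\bZ},\ \ \tilde N .
\]
Almost surely, the plug-in version of each quantity converges to it uniformly over time and over subjects, with eventually bounded variation norm. For the first group this is L1. For the second it follows from \eqref{deriv} and the bound on $\dot\pi$. The members of the third group are uniformly bounded, have at most one jump, and are uniformly Lipschitz in $(\bb,\bg)$ near $(\bb_0,\bg_0)$.

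By \eqref{bv} and \eqref{lip}, each of the four operations preserves this kind of convergence. Hence there are $\eta_n=o_p(1)$ and $K_n=O_p(1)$ such that, with $w_i=1+\|\av{\bo}\|$ and $\delta_i=\|\av{\hat\bo-\bo}\|$,
\[
\|\hat f_i-f_i\|_\infty\le\eta_nw_i+K_n\delta_i,\qquad\|\hat f_i-f_i\|_v\le K_n(w_i+\delta_i),\qquad i\le n .
\]
By C4, \eqref{omega} and Jensen's inequality within clusters,
\begin{equation}\label{ms}
\frac1n\sum_i\|\hat f_i-f_i\|_\infty^2=o_p(1),\qquad\frac1n\sum_i\|\hat f_i-f_i\|_v^2=O_p(1).
\end{equation}
Given the data, the functions $\hat f_i-f_i$ are nonrandom, so \eqref{key} applies to them. With $\hat B_n=n^{-1/2}\sum_i\xi_i\hat f_i$ and $B_n=n^{-1/2}\sum_i\xi_if_i$, the Cauchy--Schwarz inequality and \eqref{ms} yield
\[
E_\xi\|\hat B_n-B_n\|_\infty\le15\Big(\frac1n\sum_i\|\hat f_i-f_i\|_\infty\|\hat f_i-f_i\|_v\Big)^{1/2}=o_p(1).
\]
Therefore $d(\hat B_n,\GG)\le E_\xi\|\hat B_n-B_n\|_\infty+d(B_n,\GG)$ tends to zero in outer probability, by Lemma~\ref{lem2}(b). Both theorems follow.\qed

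\subsection{Standard Error Estimators}\label{appse}

The derivation of \eqref{ms} applies equally to $f_i=\av{\bp_l+\bR_l\bo}$. In all three cases, \eqref{ms} and the Cauchy--Schwarz inequality show that $n^{-1}\sum_i\hat f_i(s)\hat f_i(t)^T$ differs from $n^{-1}\sum_if_i(s)f_i(t)^T$ by $o_p(1)$. By the law of large numbers, it is a consistent estimator of the limiting covariance $Ef_1(s)f_1(t)^T$.

\end{document}
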